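\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}
\title{One Terminal Coupling Layer: Sharp Likelihood Limits for Symplectic Generative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SGN-Flow model moves a Gaussian prior on $\R^{2d}$ by a symplectic leapfrog map and then applies one terminal map, which alone may change volume. We determine the best likelihood it can reach when the terminal map is a single affine coupling layer with $k$ active coordinates. We prove: (i) an exact formula for the optimal Kullback--Leibler gap, which is unbounded over general targets, (ii) that for $k=1$ the gap is zero for every target that is log-concave in the active coordinate, (iii) that for $2\le k<2d$ the worst gap over log-concave targets is positive, is at most $4$ nats, and equals $(\cos\theta_k)^{2d(1+o(1))}$ as $d/k\to\infty$, where $\theta_k$ is the smallest argument of a complex zero of the partition function of a convex potential on $\R^k$, and (iv) that $\sqrt k\,\theta_k$ converges to an explicit constant $\xi_*\approx2.58$. The lower bounds hold for every volume-preserving core. The upper bounds hold for leapfrog steps of a single separable Hamiltonian.
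\end{abstract}

\section{Introduction}\label{sec:intro}

A volume-preserving flow has no Jacobian cost, but it can only rearrange the values of its prior density. The SGN-Flow model of \citet{Aich2025} responds by following its Hamiltonian core with one cheap volume-changing map, such as a coupling layer. Its authors assert that a terminal map makes every data distribution accessible, and they leave open how the work should be divided between the two parts.

This raises a basic question: \emph{if the core is as powerful as we like, how much likelihood is lost by having only one affine coupling layer at the end, and how many coordinates should that layer transform?}

Let $\Delta(d,k)$ be the optimal Kullback--Leibler (KL) divergence for the worst log-concave target on $\R^{2d}$, when the layer transforms $k$ coordinates conditionally on the others. The answer is governed by the angle
\begin{equation}\label{eq:theta}
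\theta_k=\inf\Bigl\{|\arg\beta| :\ \operatorname{Re}\beta>0,\ \int_{\R^k}e^{-\beta\psi}=0\ \text{for some log-concave density }e^{-\psi}\Bigr\},
\end{equation}
where $\theta_k=\pi/2$ if there is no such zero. Our contributions are as follows.

\begin{enumerate}
\item \textbf{An Exact Formula (Theorem~\ref{thm:exact}):} For each target, the optimal gap is the minimum of an explicit convex functional of a probability density on the line. Over all targets the gap is unbounded, for every $d$ and $k$.

\item \textbf{One Active Coordinate Is Lossless (Theorem~\ref{thm:main}):} We have $\Delta(d,1)=0$. Log-concavity is needed only in the active coordinate, so the target may be multimodal in the others.

\item \textbf{The Sharp Exponent (Theorem~\ref{thm:main}):} For $2\le k<2d$ and $0<\varepsilon<1$,
\[
\tfrac12(\cos\theta_k)^{2d+2}\ \le\ \Delta(d,k)\ \le\ \min\bigl\{4,\ C_\varepsilon(\cos\theta_k)^{2d(1-\varepsilon)}\bigr\},
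\]
with $C_\varepsilon$ independent of $d$ and $k$. An affine terminal map gives $\Delta(d,2d)=\frac12\log d+O(1)$.

\item \textbf{The Zero-Free Sector (Theorem~\ref{thm:sector}):} We have $0<\theta_k<\pi/2$ for all $k\ge2$, and $\sqrt k\,\theta_k\to\xi_*$, where $\xi_*\approx2.58$ is the unique positive root of
\begin{equation}\label{eq:xi}
\int_0^{3\pi/2}e^{-y^2/(2\xi^2)}\cos y\,dy=0 .
\end{equation}
Hence $\Delta(d,k)=\exp\bigl(-(\xi_*^2+o(1))\,d/k\bigr)$ when $k\to\infty$ and $d/k\to\infty$.
\end{enumerate}

In particular, the customary even split $k=d$ is lossless on log-concave targets in the plane. In every higher dimension its worst loss lies between two positive absolute constants.

Section~\ref{sec:related} reviews earlier results and Section~\ref{sec:model} defines the model. Section~\ref{sec:theory} proves the exact formula, Section~\ref{sec:zeros} studies $\theta_k$, and Section~\ref{sec:bounds} proves the worst-case bounds. Section~\ref{sec:conclusion} discusses limitations.

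\section{Related Work}\label{sec:related}

\subsection{SGN-Flow vs.\ Flows with Constant Jacobian}

\textbf{Volume-Preserving Flows:} The closest work is \citet{Draxler2024}. They bound the KL loss of flows with constant Jacobian, such as NICE \citep{Dinh2015}, from below by sorting the target density, and conclude that these flows are not universal. As a remedy they propose learning the radial law of the prior. The first inequality in our Theorem~\ref{thm:core} is their sorting bound.

\textbf{Hamiltonian Rearrangements:} That Hamiltonian maps can imitate rearrangements in measure goes back to \citet{Katok1973}. \citet{Kazandjian2025} use permutations of cubes to identify the $L^r$ closure of the Hamiltonian orbit of a density. Density of compositions of shears is due to \citet{Turaev2003} and \citet{Berger2025}. Our proof that leapfrog maps reach the sorting bound combines these ideas.

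\textbf{What Is New:} A radial correction on the latent side acts on data that the flow has already sorted by density, so it can treat each density level separately. The terminal layer of SGN-Flow acts on unsorted data, and its Jacobian cannot depend on the active coordinates. This leads to a deconvolution problem with a positivity constraint, which to our knowledge has not been studied.

\subsection{One Coupling Layer vs.\ Many}

\textbf{Affine Couplings:} Stacks of affine coupling layers \citep{Dinh2017} are universal in several senses \citep{Teshima2020,Koehler2021,Draxler2024}, and \citet{Lee2021} treat log-concave targets with Gaussian padding. The optimal single layer with no further flow standardizes conditional means and variances \citep{Draxler2020}.

\textbf{What Is New:} We allow exactly one volume-changing layer and no padding. We measure the error in KL divergence and obtain matching exponents.

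\subsection{Information Content and Partition Functions}

\citet{Bobkov2011} showed that $-\log f(X)$ concentrates when $f$ is log-concave. \citet{Fradelizi2016} obtained the sharp bounds, which we use, by studying $\int f^\beta$ for real $\beta$. Our problem depends on the complex zeros of this function, known in statistical mechanics as Fisher zeros \citep{Fisher1965}.

\section{SGN-Flow with a Terminal Coupling Layer}\label{sec:model}

\subsection{Prior and Symplectic Core}

Let $\gamma$ be the density of $\cN(0,I_{2d})$, and write $x=(q,p)$. A \emph{core} is a finite iterate of the leapfrog step
\[
p\leftarrow p-\tfrac h2\nabla V(q),\qquad q\leftarrow q+h\nabla K(p),\qquad p\leftarrow p-\tfrac h2\nabla V(q)
\]
of one Hamiltonian $H=K(p)+V(q)$. Here $K$ and $V$ are arbitrary smooth functions with bounded Hessians. We impose the step-size condition of \citet{Aich2025}, which reads $h^2\|\nabla^2K\|_\infty\|\nabla^2V\|_\infty<4$. Cores preserve volume. Replacing $H$ by $-H$ shows that the inverse of a core is a core.

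\subsection{Terminal Map and Likelihood Gap}

Fix $1\le k\le 2d$ and split $x=(u,w)\in\R^{2d-k}\times\R^k$. A \emph{terminal layer} is a map
\[
g(u,w)=\bigl(u,\ A(u)w+b(u)\bigr)
\]
with $A$ and $b$ smooth and $A(u)$ invertible. For $k=2d$ it is affine. Our upper bounds use only $b=0$ and scalar matrices $A(u)$.

\begin{definition}[Likelihood Gap]
A density $f$ on $\R^{2d}$ is \emph{admissible} if $\int(|x|^2+|\log f|)f<\infty$. Its gap is
\[
\Delta_k(f)=\inf_{g,\Phi}\KL\bigl(f\,\|\,(g\circ\Phi)_\#\gamma\bigr),
\]
over terminal layers $g$ and cores $\Phi$. Let $\cL_k$ be the set of admissible $f$ for which $f(u,\cdot)$ is log-concave for every $u$, and put $\Delta(d,k)=\sup_{f\in\cL_k}\Delta_k(f)$.
\end{definition}

The class $\cL_k$ contains all log-concave densities. By Proposition~\ref{prop:reduction}, restricting the supremum to those does not change it.

\subsection{The Level Variable}

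For $X\sim\rho$ and an independent standard exponential variable $E$, set
\[
Z_\rho=-\log\bigl((2\pi)^d\rho(X)\bigr)+E .
\]
Its density is
\[
z_\rho(t)=e^{-t}W_\rho(t),\qquad W_\rho(t)=(2\pi)^{-d}\,\bigl|\{(2\pi)^d\rho>e^{-t}\}\bigr| .
\]
For the prior, $W_\gamma(t)=W_0(t):=t_+^d/d!$, so $z_0:=z_\gamma$ is the $\mathrm{Gamma}(d+1)$ density. For a probability density $z$ on $\R$, define
\[
\cF(z)=\int_\R e^{-t}B\bigl(t,e^tz(t)\bigr)\,dt,\qquad B(t,W)=\int_{W_0(t)}^W\bigl((d!\,y)^{1/d}-t\bigr)\,dy\ \ge0 .
\]
With $c_d=\frac d{d+1}(d!)^{1/d}$, this is
\begin{equation}\label{eq:F}
\cF(z)=\int_\R\Bigl[c_d\,e^{t/d}z^{1+1/d}-tz+\frac{t_+^{d+1}e^{-t}}{(d+1)!}\Bigr]dt .
\end{equation}
We write $\cF(T)$ when the random variable $T$ has density $z$. Constants $C$ without a subscript are absolute.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{The Best Symplectic Core}

\begin{proposition}[Properties of $\cF$]\label{prop:F}
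Let $\cS(z)=\int(e^{t/d}z^{1+1/d}+t_-z)\,dt$, where $t_-=\max(-t,0)$.
\begin{enumerate}
\item $\cF$ is convex and vanishes only at $z_0$.
\item $\cS(z)\le C_d(1+\cF(z))$, and the sublevel sets of $\cF$ are tight.
\item If $z_j\to z$ almost everywhere and $z_j\le\bar z$ with $\cS(\bar z)<\infty$, then $\cF(z_j)\to\cF(z)$.
\item If $|z-z_0|\le\eta z_0$ everywhere, then $\cF(z)\le2\eta^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(1)} The function $B(t,\cdot)$ is convex and vanishes only at $W_0(t)$.

\textbf{(2)} Young's inequality gives $t_+z\le\frac{c_d}2e^{t/d}z^{1+1/d}+C_dt_+^{d+1}e^{-t}$, which yields the bound on $\cS$. For tightness, $\int_{-\infty}^{-M}z\le\cS(z)/M$, and H\"older's inequality gives $\int_M^\infty z\le\cS(z)^{d/(d+1)}e^{-M/(d+1)}$.

\textbf{(3)} The integrand of \eqref{eq:F} is nonnegative and $-tz_j\le t_-\bar z$, so dominated convergence applies.

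\textbf{(4)} For $t>0$ and $r=z/z_0$, the integrand is $tz_0\int_1^r(y^{1/d}-1)\,dy\le tz_0(r-1)^2/d$. Here we used $y^{1/d}-1\le(y-1)/d$ for $y\ge1$ and $1-y^{1/d}\le\log(1/y)/d$ for $y\le1$. Finally $\int tz_0=d+1\le2d$.
\end{proof}

\begin{theorem}[Leapfrog Reaches the Sorting Bound]\label{thm:core}
Let $\rho$ be a density with symmetric decreasing rearrangement $\rho^*$. Every volume-preserving diffeomorphism $\Phi$ satisfies
\begin{equation}\label{eq:sort}
\KL(\rho\,\|\,\Phi_\#\gamma)\ \ge\ \KL(\rho^*\,\|\,\gamma)=\cF(z_\rho)\ \ge\ \tfrac12\|z_\rho-z_0\|_1^2 .
\end{equation}
If $\rho$ is admissible, the infimum of the left side over cores equals $\cF(z_\rho)$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The Inequalities.}
Write $(2\pi)^d\rho=e^{-I}$ and $(2\pi)^d\Phi_\#\gamma=e^{-I'}$. Pointwise,
\[
e^{-I}(I'-I)-e^{-I}+e^{-I'}=\iint e^{-t}\bigl(\mathbf 1_{\{I<t<r\le I'\}}+\mathbf 1_{\{I'<r<t\le I\}}\bigr)\,dr\,dt .
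\]
Integrate against $(2\pi)^{-d}dx$. The sets $\{I<t\}$ and $\{I'<r\}$ have measures $W_\rho(t)$ and $W_0(r)$, so
\[
\KL(\rho\,\|\,\Phi_\#\gamma)\ge\int e^{-t}\Bigl[\int_t^\infty(W_\rho(t)-W_0(r))_+\,dr+\int_{-\infty}^t(W_0(r)-W_\rho(t))_+\,dr\Bigr]dt .
\]
The bracket equals $B(t,W_\rho(t))$. Equality holds when the level sets are nested, as they are for $\rho^*$ and $\gamma$. Nesting also gives $\|\rho^*-\gamma\|_1=\|z_\rho-z_0\|_1$, so Pinsker's inequality completes \eqref{eq:sort}.

Now let $\rho$ be admissible and $X\sim\rho$. Then
\[
\KL(\rho\,\|\,\Phi_\#\gamma)=\int\rho\log\rho+d\log2\pi+\tfrac12\E|\Phi^{-1}(X)|^2 .
\]
It therefore suffices to find cores $\Psi$ with $\E|\Psi(X)|^2$ arbitrarily close to $\int|x|^2\rho^*$. We first do this with three other kinds of maps $\Psi$.

\textbf{Step 2: Permutations of Cubes.}
Let $Q_R=[-R,R]^{2d}$, and let $M_R(a)$ be the least value of $\int_A|x|^2$ over sets $A\subset Q_R$ of volume $a$. Then $M_R(a)=M_\infty(a)$ for large $R$, and a concentric cube shows that $M_R\le C_dM_\infty$. Cut $Q_R$ into small equal cubes, and permute them so that cubes of larger $\rho$-mass lie nearer the origin. The cube averages of $\rho$ converge in $L^1$ as the mesh shrinks, so the resulting second moment tends to
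\[
\int_0^\infty M_R\bigl(|\{\rho>\lambda\}\cap Q_R|\bigr)\,d\lambda+\int_{Q_R^c}|x|^2\rho .
\]
As $R\to\infty$, this tends to $\int|x|^2\rho^*$ by dominated convergence.

\textbf{Step 3: Hamiltonian Diffeomorphisms.}
The union of two adjacent cubes is a product $P\times P'$, where $P$ is a rectangle in some $(q_i,p_i)$-plane. Put the origin of that plane at the center of $P$. Choose a norm, smooth away from $0$, whose unit ball lies in $P$ and fills most of it. By homogeneity, all nonconstant orbits of the Hamiltonian $\|\cdot\|^2$ have the same period, and by symmetry the half-period map is $-\mathrm{id}$.

Take $\chi$ constant near $0$, zero near $[1,\infty)$, and with $\chi'=1$ on most of $[0,1]$. Multiply $\chi(\|\cdot\|^2)$ by a cutoff supported in $P'$ and equal to $1$ on most of $P'$. The half-period map of this Hamiltonian is supported in the two cubes and exchanges them, up to a set of arbitrarily small volume. Adjacent exchanges generate all permutations. Hence compactly supported Hamiltonian diffeomorphisms approach the required second moment.

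\textbf{Step 4: Compositions of Shears.}
Extend such a diffeomorphism periodically. Its displacement is bounded independently of the period, so a large period changes the second moment by as little as we wish. By \citet[Corollary~1.1]{Berger2025}, compositions of smooth shears $(q,p-\nabla V(q))$ and $(q+\nabla K(p),p)$ are dense in the Hamiltonian diffeomorphism group of the torus. Lift an approximation to $\R^{2d}$ and correct it by a lattice translation, which is a composition of two shears. This approximates our periodic map uniformly on $\R^{2d}$.

Let $J(q,p)=(p,-q)$. Conjugation by $J$ turns the first kind of shear into the second, and $J^4=\mathrm{id}$. We may therefore take
\[
\Psi=J\kappa_{4\ell}\cdots J\kappa_2\,J\kappa_1,\qquad\kappa_i(q,p)=(q,\ p-\nabla V_i(q)),
\]
where each $V_i$ has bounded gradient and Hessian.

\textbf{Step 5: A Single Hamiltonian.}
We use a kicked oscillator, as in \citet{Turaev2003}, and place the kicks along one large orbit. For a large prime $N$, put $\alpha=2\pi\ell/N$, $h=2\sin(\alpha/2)$ and $\lambda=\cos(\alpha/2)$. The leapfrog step of $\frac12|x-x_*|^2$ is $x\mapsto x_*+O(x-x_*)$, where
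\[
O^j=\begin{pmatrix}\cos j\alpha&\lambda^{-1}\sin j\alpha\\-\lambda\sin j\alpha&\cos j\alpha\end{pmatrix}\otimes I_d,\qquad O^N=I .
\]
Take $x_*=M(\cos1\cdot e_1,\ \lambda\sin1\cdot e_1)$. The orbit of $0$ has positions $q_j=M(\cos1-\cos(j\alpha-1))e_1$. These are distinct for $0\le j<N$, because $N$ is prime and $\pi$ is irrational. So they are more than $4cM$ apart, for some $c=c(N)>0$.

Let $j_i=1+\lfloor(i-1)N/(4\ell)\rfloor$. Add to the potential the functions $h^{-1}V_i(q-q_{j_i})$, each multiplied by a rescaled cutoff that equals $1$ for $|q-q_{j_i}|\le cM$ and $0$ for $|q-q_{j_i}|\ge2cM$. For large $M$, the Hessian of the potential is at most a constant times $1/h$, with the constant independent of $N$. The step-size condition thus holds for large $N$.

There is $c'=c'(N)>0$ such that, for large $M$, each point with $|x|\le c'M$ stays within $cM$ of the orbit of $0$ described above. On these points the $N$-step map equals
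\[
\Psi_N=O^{N-j_{4\ell}}\kappa_{4\ell}\cdots O^{j_2-j_1}\kappa_1O^{j_1}.
\]
The added gradients are bounded independently of $M$. Hence all other points have images of size at most $C_N(|x|+M)\le C_N'|x|$. By dominated convergence, the second moment tends to $\E|\Psi_N(X)|^2$ as $M\to\infty$. Finally $\Psi_N\to\Psi$ pointwise, with a linear growth bound uniform in $N$, so $\E|\Psi_N(X)|^2\to\E|\Psi(X)|^2$.
\end{proof}

\subsection{The Exact Likelihood Gap}

Let $X\sim f$ have passive part $U$. A \emph{shift} is a real random variable $S$ that is a measurable function of $U$ and of auxiliary randomness independent of $(X,E)$.

\begin{theorem}[Exact Gap]\label{thm:exact}
Let $f$ be admissible and $k<2d$. Then
\[
\Delta_k(f)=\min_{S\ \mathrm{shift}}\cF(Z_f+S).
\]
In particular, $\Delta_k(f)=0$ if and only if $Z_f+S\sim\mathrm{Gamma}(d+1)$ for some shift $S$. For $k=2d$, we have $\Delta_{2d}(f)=\inf_{c\in\R}\cF(Z_f+c)$.
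\end{theorem}

\begin{proof}
\textbf{Step 1: Deterministic Shifts.}
Let $\rho=(g^{-1})_\#f$ and $s=-\log|\det A|$. Then $\KL(f\|(g\circ\Phi)_\#\gamma)=\KL(\rho\|\Phi_\#\gamma)$, and $Z_\rho$ has the law of $Z_f+s(U)$. The lower bounds follow from \eqref{eq:sort}. If $s$ is smooth and bounded, take $A=e^{-s/k}I$ and $b=0$. Then $\rho$ is admissible, and Theorem~\ref{thm:core} gives $\Delta_k(f)\le\cF(Z_f+s(U))$. This settles $k=2d$.

\textbf{Step 2: Truncation.}
Put $Y=Z_f-E$. The density of $Z_f+S$ at $t$ is $\E[e^{Y+S-t};\,Y+S<t]$. Hence convergence of $Y+S_j$ in law implies almost everywhere convergence of the densities. Also $\cS(z_f)<\infty$, because $\cF(z_f)\le\KL(f\|\gamma)<\infty$.

Let $S$ be a shift with $\cF(Z_f+S)<\infty$. The density of $Z_f+S\mathbf 1_{\{|S|\le M\}}$ is at most the sum of the densities of $Z_f+S$ and $Z_f$. By Proposition~\ref{prop:F}(3), we may assume $|S|\le M$. All shifts bounded by $M$ give densities at most $e^{2M}z_f(t+M)$, so Proposition~\ref{prop:F}(3) applies to sequences of them as well.

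\textbf{Step 3: Removing the Randomness.}
We use the standard purification argument. Partition $\R^{2d-k}$ into cubes of side $1/j$. The law of $U$ has no atoms. So there is a Borel function $s_j$, bounded by $M$, such that $s_j(U)$ and $S$ have the same conditional law given the cube containing $U$. Then $(U,s_j(U))\to(U,S)$ in law. Since the law of $U$ is fixed, approximation in $L^1$ gives
\[
\E\bigl[\varphi(U)e^{i\xi s_j(U)}\bigr]\to\E\bigl[\varphi(U)e^{i\xi S}\bigr]
\]
for every bounded measurable $\varphi$. The choice $\varphi(U)=\E[e^{i\xi Y}\mid U]$ shows that $Y+s_j(U)\to Y+S$ in law. Approximating in probability, we may take $s_j$ smooth. Thus $\Delta_k(f)\le\cF(Z_f+S)$.

\textbf{Step 4: Attainment.}
Along a minimizing sequence, $Z_f+S_j$ is tight by Proposition~\ref{prop:F}(2), so $S_j$ is tight. A subsequence of $(U,S_j)$ converges in law, and disintegration over $U$ realizes the limit as $(U,S)$ for a shift $S$. As in Step~3, $Y+S_j\to Y+S$ in law. Fatou's lemma shows that $S$ is a minimizer.
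\end{proof}

\begin{corollary}[No Universality for General Targets]\label{cor:unbounded}
For every $d$ and $k$, the gap $\Delta_k(f)$ is unbounded over mixtures $f$ of two Gaussians.
\end{corollary}

\begin{proof}
Let $U$ be standard Gaussian. Let the active part be independent of $U$, with law $\frac12\cN(0,I_k)+\frac12\cN(0,\sigma^2I_k)$. Then $Z_f+S=T_\sigma+S'$, where $T_\sigma$ is $E$ minus the log-density of the active part, and $S'$ is independent of $T_\sigma$. As $\sigma\to\infty$, $T_\sigma$ is tight on the first component and $T_\sigma-k\log\sigma$ is tight on the second. So any fixed bounded interval contains $Z_f+S$ with probability at most $\frac12+o(1)$, uniformly in $S$. Apply Proposition~\ref{prop:F}(2).
\end{proof}

\section{Zeros of Convex Partition Functions}\label{sec:zeros}

\subsection{Level Laws of Log-Concave Densities}

\begin{definition}[Level Laws]
Let $\cZ_k$ be the set of probability densities $e^{-t}v(t)$ such that $v=0$ on $(-\infty,0]$ and $v^{1/k}$ is concave and nondecreasing on $(0,\infty)$. We write $T\in\cZ_k$ if $T$ has such a density.
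\end{definition}

Let $X$ have a log-concave density $e^{-\psi}$ on $\R^k$, and put $T=\psi(X)-\inf\psi+E$. Then $v(t)$ is proportional to $|\{\psi<\inf\psi+t\}|$, so $T\in\cZ_k$ by the Brunn--Minkowski inequality. Conversely, every member of $\cZ_k$ arises from the radial convex function $\psi$ whose sublevel sets have volumes $v(t)$.

Put $n=k+1$. \citet[Theorems~2.3 and~4.1]{Fradelizi2016} prove the next two bounds for $\psi(X)$, with $k$ in place of $n$. Adding $E$ gives, for $T\in\cZ_k$ and $\lambda<1$,
\begin{equation}\label{eq:fmw}
\operatorname{Var}T\le n,\qquad\log\E e^{\lambda(T-\E T)}\le n\bigl(-\lambda-\log(1-\lambda)\bigr).
\end{equation}
Chernoff's bound then gives
\begin{equation}\label{eq:tail}
\left.\begin{array}{ll}\Prob(T-\E T\ge\sigma)&(\sigma>0)\\[2pt]\Prob(T-\E T\le\sigma)&(\sigma<0)\end{array}\right\}\ \le\ e^{-\sigma}(1+\sigma/n)_+^n .
\end{equation}
The support of $T$ starts at $0$, so \eqref{eq:tail} also shows that $\E T\le n$.

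Let $L(\beta)=\int v(t)e^{-\beta t}dt$. For $x>0$, let $T_x$ have density $e^{-t}v(t/x)/(xL(x))$. Then
\begin{equation}\label{eq:tilt}
T_x\in\cZ_k,\qquad\E e^{-i\xi T_x}=L(x(1+i\xi))/L(x).
\end{equation}
In the right half-plane, $L$ has the same zeros as $\int e^{-\beta\psi}$. Therefore
\[
a_k:=\tan\theta_k=\inf\{\xi>0:\ \E e^{-i\xi T}=0\text{ for some }T\in\cZ_k\}.
\]
We also set $m_k(a)=\inf\{|\E e^{-i\xi T}|:\ T\in\cZ_k,\ |\xi|\le a\}$.

\subsection{The Zero-Free Sector}

\begin{theorem}[Zero-Free Sector]\label{thm:sector}
\leavevmode
\begin{enumerate}
\item For every $T\in\cZ_1$ there is an independent $S$ with $T+S\sim\mathrm{Gamma}(2)$. Hence $\theta_1=\pi/2$.
\item For $k\ge2$ we have $0<a_k<\infty$, and $\E e^{-ia_kT}=0$ for some $T\in\cZ_k$.
\item Equation \eqref{eq:xi} has a unique positive root $\xi_*$, and $\sqrt k\,a_k\to\xi_*$.
\item For every $0<r<1$, we have $\inf_{k\ge2}m_k(ra_k)>0$.
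\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: One Dimension.}
For $k=1$, concavity lets us write $v'(t)=v_\infty+\Pi((t,\infty))$ with $v_\infty\ge0$ and a positive measure $\Pi$. Thus
\[
\beta^2L(\beta)=v_\infty+v(0+)\beta+\int(1-e^{-\beta y})\,\Pi(dy)
\]
is a nonzero Bernstein function. The reciprocal of such a function is completely monotone, so it is the Laplace transform of a positive measure $\nu$ on $[0,\infty)$ \citep[Chapters~1 and~3]{Schilling2012}. Since $L(1)=1$, the measure $e^{-s}\nu(ds)$ is a probability law. If $S$ has this law, then $\E e^{-\lambda(T+S)}=(1+\lambda)^{-2}$. This proves (1).

\textbf{Step 2: Existence of Zeros.}
Let $k\ge2$, and take $\psi(w)=|w|+\text{const}$ on the unit ball and $\psi=\infty$ outside. The partition function has the same zeros as $\int_0^1t^{k-1}e^{-\beta t}dt$. This entire function of exponential type has a zero $\beta\ne0$, since otherwise Hadamard's theorem would make it the transform of a point mass. At that zero, integration by parts gives
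\[
1=\int_0^1(k-1)t^{k-2}e^{\beta(1-t)}\,dt .
\]
If $\operatorname{Re}\beta\le0$, the right side has real part less than $1$. Hence $\operatorname{Re}\beta>0$ and $a_k<\infty$. Also $|\E e^{-i\xi T}|\ge1-n\xi^2/2$ by \eqref{eq:fmw}, so $a_k>0$.

For members of $\cZ_k$, monotonicity gives $v(1)\le e$, and concavity then gives $v(t)\le e\max(1,t)^k$. By Helly's theorem and dominated convergence, $\cZ_k$ is compact in $L^1$. So the infimum defining $a_k$ is attained, which proves (2), and
\begin{equation}\label{eq:compact}
m_k(a)>0\qquad\text{for }a<a_k .
\end{equation}

\textbf{Step 3: The Asymptotic Upper Bound.}
Multiply the integral in \eqref{eq:xi} by $e^{\pi^2/(8\xi^2)}$. The product is strictly decreasing in $\xi$, because $(\pi^2/4-y^2)\cos y\ge0$ on $[0,3\pi/2]$. It is positive for small $\xi$ and tends to $-1$. So the root $\xi_*$ is unique, and the integral is positive for $\xi<\xi_*$.

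Let $G_k(y)=e^{-\sqrt ky}(1+y/\sqrt k)_+^k$. Then $G_k\to e^{-y^2/2}$ locally uniformly and in $L^1$. Put $A=3\pi/(2\xi_*)$, and for large $k$ take
\[
v(t)\ \propto\ \min(t,\,k+A\sqrt k)^k\,\mathbf 1_{\{t>k-A\sqrt k\}} .
\]
This defines a translate $T$ of a member of $\cZ_k$. Up to normalization, the density of $(T-k)/\sqrt k$ vanishes for $y<-A$, equals $G_k$ on $[-A,A]$, and is at most $e^{-\sqrt k(y-A)}$ for $y>A$. Its Laplace transform therefore converges locally uniformly to a multiple of $\int_{-A}^Ae^{-y^2/2-\zeta y}dy$, which vanishes at $\zeta=i\xi_*$. By Hurwitz's theorem, $L$ has a zero at $1+(i\xi_*+o(1))/\sqrt k$. Thus $\limsup\sqrt k\,a_k\le\xi_*$.

\textbf{Step 4: The Asymptotic Lower Bound.}
Let $T\in\cZ_k$ be arbitrary. Extend $\omega=v^{1/k}$ continuously from $(0,\infty)$ to $[0,\infty)$, and let $c\ge0$ maximize $e^{-t}\omega(t)^k$. Then $\omega(t)\le\omega(c)e^{(t-c)/k}$. Comparing one-sided derivatives at $c$ and using concavity gives
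\[
\omega(t)\le l(t):=\omega(c)\bigl(1+(t-c)/k\bigr),\qquad t\ge0 .
\]
For $0<\alpha<1$, the set $\{\omega>\alpha l\}$ is an interval containing $c$. Apply the layer-cake formula to $(\omega/l)^k$. It shows that the law of $(T-c)/\sqrt k$ is a mixture of normalized restrictions of $G_k$ to intervals containing $0$.

Fix $0<\zeta_0<\xi_*$. We claim that there is $m>0$ such that, for all large $k$,
\begin{equation}\label{eq:half}
\int_0^RG_k(\pm y)\cos\zeta y\,dy\ \ge\ m\int_0^RG_k(\pm y)\,dy\qquad(0<R\le\infty,\ 0\le\zeta\le\zeta_0).
\end{equation}
For $R\le1/\xi_*$ the cosine exceeds $1/2$. For larger $R$, consider $\int_0^Re^{-y^2/2}\cos\zeta y\,dy$. When $\zeta>0$, its local minima in $R>0$ occur at $R=(3\pi/2+2\pi j)/\zeta$ and increase with $j\ge0$. The first is positive because $\zeta<\xi_*$. The integral is therefore positive and continuous on the compact set $[1/\xi_*,\infty]\times[0,\zeta_0]$. Convergence of $G_k$ in $L^1$ now proves \eqref{eq:half}.

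Summing over both signs and mixing gives $\E\cos(\zeta(T-c)/\sqrt k)\ge m$. Hence $m_k(\zeta_0/\sqrt k)\ge m$ and $\sqrt k\,a_k\ge\zeta_0$ for large $k$, which proves (3). For (4), choose $\zeta_0\in(r\xi_*,\xi_*)$ to handle large $k$, and use \eqref{eq:compact} for the finitely many others.
\end{proof}

\section{Sharp Bounds for Log-Concave Targets}\label{sec:bounds}

\subsection{Reduction to Deconvolution}

For $T\in\cZ_k$, let $\delta_d(T)=\inf\cF(T+S)$, over all real random variables $S$ independent of $T$.

\begin{proposition}[Reduction]\label{prop:reduction}
For $k<2d$, we have $\Delta(d,k)=\sup_{T\in\cZ_k}\delta_d(T)$. Each value $\delta_d(T)$ is the gap of a log-concave target.
\end{proposition}

\begin{proof}
Let $e^{-\psi}$ generate $T$, and let $f$ be the product of a standard Gaussian in $u$ with $e^{-\psi(w)}$. Then $Z_f$ is $T$ plus a function of $U$, and $T$ is independent of $U$. Theorem~\ref{thm:exact} gives $\Delta_k(f)=\delta_d(T)$.

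Now let $f\in\cL_k$. Given $U=u$, the variable $Z_f$ is a translate $Z_u$ of a member of $\cZ_k$. By Step~2 of Theorem~\ref{thm:exact}, the infimum of $\cF(Z_u+S)$ may be taken over the countable family of finitely supported laws with rational atoms and weights. For each $u$, choose the first such law that comes within $\varepsilon$ of the infimum. This choice is measurable, so it defines a shift $S$. Convexity gives $\cF(Z_f+S)\le\sup_T\delta_d(T)+\varepsilon$.
\end{proof}

\begin{proposition}[Uniform Bounds]\label{prop:crude}
Let $u_d=\log d!+d-d\log(d+1)$. For $d\ge2$, $k\le2d$ and $T\in\cZ_k$,
\[
\inf_{c\in\R}\cF(T+c)\le u_d+4,\qquad\delta_d(T)\le4 .
\]
\end{proposition}

\begin{proof}
Let $T'$ have a bounded density $z$ and finite mean. By \eqref{eq:F},
\[
\cF(T'+c)\le1+c_d\|z\|_\infty^{1/d}\,\E e^{(T'+c)/d}-\E T'-c .
\]
The minimum of the right side over $c$ is
\[
1+u_d+\log\|z\|_\infty+d\log\E e^{(T'-\E T')/d}.
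\]
For $T'=T$ we have $\|z\|_\infty\le1$, because $T$ has an exponential summand. The last term is at most $n/d\le5/2$ by \eqref{eq:fmw}. This proves the first bound.

Next take $T'=T+S$ with $S$ uniform on $[0,\sqrt d]$. Then $\|z\|_\infty\le d^{-1/2}$, and by Hoeffding's lemma the last term grows by at most $1/8$. The inequality $d!\le e\sqrt d\,(d/e)^d$ gives $u_d\le\frac12\log d+1-\log2$. The total is less than $4$.
\end{proof}

\subsection{A Positive Approximate Inverse}

A zero gap requires a positive measure $\nu$ with $v*\nu=W_0$. Its Laplace transform would be $\beta^{-d-1}/L(\beta)$, which has poles at the zeros of $L$. We invert this transform only inside the zero-free sector, along a segment that follows the saddle point.

\begin{theorem}[Positive Deconvolution]\label{thm:deconv}
There are absolute constants $C_0,C_1$ with the following property. Let $a>0$ and $m=m_k(a)>0$, and suppose that $d+1\ge C_0\bigl((k+1)/m+a^{-2}\bigr)$. Then every $T\in\cZ_k$ satisfies
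\[
\delta_d(T)\le C_1\,m^{-2}(1+a^2)^{-d}.
\]
\end{theorem}

\begin{proof}
Put $D=d+1$, $n=k+1$ and $\kappa=(1+a^2)^{-d/2}$. We take $C_0\ge8$, so $D\ge8n$. Stirling's formula gives $\Lambda:=d!\,e^DD^{-D}\le3/\sqrt D$.

\textbf{Step 1: Construction.}
Let $Q(\beta)=\beta^{-D}/L(\beta)$. By \eqref{eq:tilt}, $Q$ is holomorphic near each point $x(1+i\xi)$ with $x>0$ and $|\xi|\le a$, and
\begin{equation}\label{eq:Q}
|Q(x(1+i\xi))|\le m^{-1}(1+\xi^2)^{-D/2}Q(x).
\end{equation}
Define the real-valued functions
\[
I_x(s)=\frac1{2\pi i}\int_{x(1-ia)}^{x(1+ia)}e^{\beta s}Q(\beta)\,d\beta,\qquad\tau(x)=-(\log Q)'(x)=\frac{D-\E T_x}x .
\]
We have $\tau'(x)=-(D-\operatorname{Var}T_x)/x^2<0$ and $(D-n)/x\le\tau(x)\le D/x$. So $\tau$ is a decreasing bijection of $(0,\infty)$.

For $s>0$, put $x(s)=\tau^{-1}(s)$ and $\nu(s)=I_{x(s)}(s)$. For $s\le0$, put $x(s)=\infty$ and $\nu(s)=0$. In the latter case we still have $\nu(s)=\lim_{x\to\infty}I_x(s)$. Indeed, $x^nL(x)$ is nondecreasing because $\E T_x\le n$, so \eqref{eq:Q} gives $I_x(s)=O(x^{n+1-D})$.

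\textbf{Step 2: Positivity.}
Let $s>0$, $x=x(s)$ and $\varphi(\xi)=\E e^{-i\xi(T_x-\E T_x)}$. Since $xs+\E T_x=D$,
\[
\nu(s)=\frac{xe^{xs}Q(x)}{2\pi}\int_{-a}^a\frac{e^{i\xi D}(1+i\xi)^{-D}}{\varphi(\xi)}\,d\xi .
\]
Fourier inversion gives $\int_\R e^{i\xi D}(1+i\xi)^{-D}d\xi=2\pi z_0(D)=2\pi/(\Lambda D)\ge2/\sqrt D$. On $[-a,a]$ we have $|1/\varphi-1|\le n\xi^2/(2m)$, and outside it $1\le\xi^2/a^2$. The two integrals therefore differ by at most
\[
\Bigl(\frac n{2m}+\frac1{a^2}\Bigr)\int_\R\xi^2(1+\xi^2)^{-D/2}d\xi\le\frac D{C_0}\cdot CD^{-3/2}.
\]
For a large absolute $C_0$, this gives $\nu(s)>0$.

\textbf{Step 3: Convolution with a Fixed Contour.}
Fix $t>0$ and put $b=D/t$. By Fubini's theorem,
\[
\int_0^\infty v(r)I_b(t-r)\,dr=\frac1{2\pi i}\int_{b(1-ia)}^{b(1+ia)}e^{\beta t}\beta^{-D}d\beta .
\]
The integral over the whole vertical line equals $W_0(t)$. The omitted part has modulus at most
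\[
\frac{e^Db^{-d}}\pi\int_a^\infty\frac\xi a(1+\xi^2)^{-D/2}d\xi=\frac{\Lambda D\,W_0(t)}\pi\cdot\frac{\kappa\sqrt{1+a^{-2}}}{D-2}\le C\kappa W_0(t),
\]
where we used $a^{-2}\le D$.

\textbf{Step 4: The Cost of Moving the Contour.}
By Cauchy's theorem, only the endpoints contribute to $\partial_xI_x(s)$. So \eqref{eq:Q} gives
\[
|\partial_xI_x(s)|\le\frac\kappa{\pi m}\cdot\frac{e^{xs}x^{-D}}{L(x)} .
\]
The difference $|\nu(t-r)-I_b(t-r)|$ is at most the integral of this bound, at $s=t-r$, over $x$ between $b$ and $x(t-r)$. Put $\sigma=xt-D$. By monotonicity of $\tau$, a point $x$ lies strictly between these endpoints exactly when
\[
xr-\E T_x>\sigma>0\qquad\text{or}\qquad xr-\E T_x<\sigma<0 .
\]
Under the probability measure $v(r)e^{-xr}dr/L(x)$, the variable $xr$ has the law of $T_x$. Tonelli's theorem and \eqref{eq:tail} now give
\begin{align*}
\int_0^\infty v(r)\,|\nu(t-r)-I_b(t-r)|\,dr
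&\le\frac\kappa{\pi m}\int_0^\infty e^{xt}x^{-D}e^{-\sigma}(1+\sigma/n)_+^n\,dx\\
&=\frac{\kappa\Lambda W_0(t)}{\pi m}\int_{-n}^\infty\frac{(1+\sigma/n)^n}{(1+\sigma/D)^D}\,d\sigma .
\end{align*}
Since $n\le D/2$, the numerator is at most $(1+2\sigma/D)^{D/2}$. With $y=\sigma/(D+\sigma)$, the last integral is at most
\[
D\int_{-1}^1\frac{(1-y^2)^{D/2}}{(1-y)^2}\,dy\le4D\int_{-1}^1(1-y^2)^{D/2-2}dy\le C\sqrt D .
\]
Together with Step~3, this proves
\begin{equation}\label{eq:relative}
|v*\nu-W_0|\le\eta W_0\quad\text{on }\R,\qquad\eta=C\kappa/m .
\end{equation}

\textbf{Step 5: Normalization.}
If $\eta>1/2$, Proposition~\ref{prop:crude} gives $\delta_d(T)\le16\eta^2$. Otherwise, integrate \eqref{eq:relative} against $e^{-t}$. This shows that $\mu=\int e^{-s}\nu(s)\,ds$ lies in $[1-\eta,1+\eta]$. Let $S$ have density $e^{-s}\nu(s)/\mu$. The density $z=e^{-t}(v*\nu)/\mu$ of $T+S$ satisfies $|z-z_0|\le4\eta z_0$. Proposition~\ref{prop:F}(4) gives $\delta_d(T)\le32\eta^2$.
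\end{proof}

\subsection{The Worst-Case Gap}

\begin{theorem}[Worst-Case Likelihood Gap]\label{thm:main}
\leavevmode
\begin{enumerate}
\item $\Delta(d,1)=0$ for every $d\ge1$.
\item For each $0<\varepsilon<1$ there is $C_\varepsilon$ such that, for all $2\le k<2d$,
\[
0<\tfrac12(\cos\theta_k)^{2d+2}\le\Delta(d,k)\le\min\bigl\{4,\ C_\varepsilon(\cos\theta_k)^{2d(1-\varepsilon)}\bigr\}.
\]
\item For $d\ge2$ we have $u_d\le\Delta(d,2d)\le u_d+4$, where $u_d=\frac12\log(2\pi d)-1+o(1)$.
\end{enumerate}
The lower bounds remain valid if cores are replaced by arbitrary volume-preserving diffeomorphisms.
\end{theorem}

\begin{proof}
\textbf{(1) One Active Coordinate.}
Take $S$ from Theorem~\ref{thm:sector}(1). If $d>1$, add to it an independent $\mathrm{Gamma}(d-1)$ variable. Then $T+S\sim\mathrm{Gamma}(d+1)$, so $\delta_d(T)=0$. Apply Proposition~\ref{prop:reduction}.

\textbf{(2) Intermediate $k$.}
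Choose $T\in\cZ_k$ with $\E e^{-ia_kT}=0$, and let $f$ be the corresponding product target of Proposition~\ref{prop:reduction}. For any terminal layer, the level variable of $\rho=(g^{-1})_\#f$ is $T$ plus an independent variable. The Fourier transform of $z_\rho$ therefore vanishes at $a_k$. The Fourier transform of $z_0$ has modulus $(1+a_k^2)^{-(d+1)/2}=(\cos\theta_k)^{d+1}$ there. Hence $\|z_\rho-z_0\|_1\ge(\cos\theta_k)^{d+1}$, and \eqref{eq:sort} gives the lower bound.

The bound $4$ follows from Propositions~\ref{prop:reduction} and~\ref{prop:crude}. For the other upper bound, put $a=\sqrt{1-\varepsilon}\,a_k$. By Theorem~\ref{thm:sector}, we have $1/(Ck)\le a_k^2\le C/k$ for all $k\ge2$, and $m_k(a)$ is bounded below in terms of $\varepsilon$ alone. So Theorem~\ref{thm:deconv} applies whenever $d\ge C_\varepsilon'k$. It gives the stated bound, because $1+a^2\ge(1+a_k^2)^{1-\varepsilon}$. If $d<C_\varepsilon'k$, then $(\cos\theta_k)^{2d}\ge e^{-da_k^2}\ge e^{-CC_\varepsilon'}$, and the bound $4$ suffices.

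\textbf{(3) Affine Terminal Maps.}
The upper bound follows from Theorem~\ref{thm:exact} and Proposition~\ref{prop:crude}. For the uniform density on a cube, $Z_f$ is a translate of $E$. Formula \eqref{eq:F} gives $\cF(E+c)=c_de^{c/d}-c$, whose minimum over $c$ is $u_d$.
\end{proof}

Part (1) also shows that one nonlinear coordinate removes the obstruction of Corollary~\ref{cor:unbounded}.

\begin{corollary}[Universality with One Nonlinear Coordinate]
Let $k=1$ and let $f$ be positive and continuous. Suppose that the conditional distribution function $F(w\mid u)$ is $C^1$, and that the marginal of $u$ has finite entropy and second moment. Then $\KL(f\|(g\circ\Phi)_\#\gamma)$ can be made arbitrarily small with a core $\Phi$ and a $C^1$ diffeomorphism $g$ that changes only the last coordinate.
\end{corollary}

\begin{proof}
Let $F_0$ be the standard normal distribution function. The diffeomorphism $G(u,w)=(u,F_0^{-1}(F(w\mid u)))$ sends $f$ to the product of its $u$-marginal with $\cN(0,1)$, which lies in $\cL_1$. Apply Theorem~\ref{thm:main}(1) to that product, and compose the terminal layer with $G^{-1}$.
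\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

With an unrestricted core, an affine terminal layer affects the optimal likelihood only by shifting the information content of the data by a function of the passive coordinates. On log-concave targets, one active coordinate gives no loss. With $2\le k<2d$ active coordinates, zeros of the partition function force a loss, and the zero of smallest argument determines its exact exponential rate.

These results describe the limit of unbounded capacity. We have not bounded the number of leapfrog steps, the size of networks representing the potentials, or the Lipschitz constant of the scale function, which oscillates rapidly in Step~3 of Theorem~\ref{thm:exact}. The lower bounds persist under all such restrictions, while quantitative versions of the upper bounds remain open. It would also be interesting to compute $\theta_k$ for small $k$ and to find the subexponential factor in $\Delta(d,k)$.

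\end{document}
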